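# Two-Layer Nonconvex Approach for Low-Tubal-Rank Tensor Recovery: An Exact Null Space Condition and Asymptotically Sharp Isometry Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang *et al.* (2022) recover a low-tubal-rank tensor by minimizing a concave function of its Fourier-domain singular values, and they characterize success by a null space property. We extend this characterization to a two-layer surrogate, in which a second concave function acts on each singular tube. The new condition is necessary and sufficient for uniform recovery by global minimization, and it is implied by the one-layer condition. For every such surrogate and every number $n_3$ of slices, we then locate the best restricted isometry bound of order $s>r$ that guarantees recovery at tubal rank $r$ for all slice sizes. The result is exact up to one unit of $s$, and hence sharp as $r\to\infty$ with $s/r$ fixed. In this limit, with $s=2r$ and $n_3\ge2$, the threshold equals $1/n_3$ for seven of the eight penalties of Wang *et al.*, and it has order $n_3^{-(1-p/2)}$ for their $L_p$ penalty. We also disprove their claim that these penalties always need a weaker null space condition than the tensor nuclear norm. Placing a power $q$ in the outer layer instead gives a threshold of at least $(e^2n_3)^{-q/2}$, which tends to one as $q\to0$. Robust recovery in the Frobenius norm holds under the same sufficient conditions.

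**Index Terms**—Low-tubal-rank tensor recovery, nonconvex optimization, null space property, restricted isometry property, recovery theory.

## I. INTRODUCTION

Color images, videos and network traffic records are naturally stored as third-order tensors. Under the tensor singular value decomposition (t-SVD) [2], such data often have only a few significant singular tubes. This leads to the problem of recovering a tensor in $\mathbb R^{n_1\times n_2\times n_3}$ of tubal rank at most $r$ from linear measurements $\mathbf y$ by solving

$$\min_{\mathcal X}\ \Psi(\mathcal X)\quad\text{s.t.}\quad \Phi(\mathcal X)=\mathbf y, \tag{1}$$

where $\Psi$ is a surrogate of the tubal rank.

Let $\sigma_{ij}$ be the $i$th singular value of the $j$th frontal slice in the Fourier domain. The standard convex surrogate is the tensor nuclear norm (t-TNN) $n_3^{-1}\sum_{i,j}\sigma_{ij}$ [3]. Wang *et al.* [1] replace it by $n_3^{-1}\sum_{i,j}\psi(\sigma_{ij})$ with $\psi$ concave. Their main recovery result [1, Th. 6] characterizes uniform recovery by a tensor null space property (NSP). They also state that this NSP is weaker than that of the t-TNN [1, Th. 7], and they suggest that the tensor restricted isometry property (t-RIP) could guarantee it.

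There is, however, a mismatch in this model. As $\psi$ approaches the indicator of nonzero numbers, the surrogate approaches the *average* rank of the slices, whereas the tubal rank is their *maximum* rank. In this article, we quantify the cost of this mismatch and remove it. To do both, we study the surrogates

$$\Psi_{\varphi,\psi}(\mathcal X)=\sum_i\varphi\Big(\frac1{n_3}\sum_{j=1}^{n_3}\psi(\sigma_{ij})\Big), \tag{2}$$

where both $\varphi$ and $\psi$ are concave. The model of [1] is the case $\varphi=\mathrm{id}$.

### A. Related Works

*1) Models:* Penalizing whole tubes is not a new idea. Zhang *et al.* [4] proposed the sum of the Euclidean norms of the singular tubes. The averages $n_3^{-1}\sum_j\sigma_{ij}$ are the tensor singular values of [3]. Fan *et al.* [5] use them in a ratio penalty, for which they prove local optimality under an NSP. Statistical error bounds for nonconvex tubal penalties appear in [6].

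*2) Theories for Vectors and Matrices:* The NSP for concave spectral penalties rests on a singular value inequality, whose role was identified in [7] and which was proved in [8]–[10]. Gribonval and Nielsen [11] showed that concavity weakens the vector NSP. Schatten-$p$ minimization with small $p$ succeeds when $\delta_{2r}<1$ [12].

For $\ell_1$ and nuclear norm minimization, the sharp bound on $\delta_{tr}$ is $\sqrt{(t-1)/t}$ for $t\ge4/3$ [13] and $t/(4-t)$ for smaller $t$ [14]. Sharp bounds on $\delta_{2r}$ for $\ell_p$ minimization are given in [15], [16].

*3) Theories for Tensors:* Zhang *et al.* [17] introduced the t-RIP and proved that $\delta_{tr}<\sqrt{(t-1)/(n_3^2+t-1)}$ suffices for regularized t-TNN minimization. For the related model of sparsity in $J$ levels, convex recovery holds with constants of order $J^{-1/2}$ [18], [19]. Necessary constants for convex regularizers are studied in [20]. For a factorized method that takes $r$ as an input, a strict-saddle property holds when $\delta_{2r}<1/5$ [21]. We know of no earlier sharp t-RIP threshold for the nonconvex model of [1] with $n_3>1$, and of no exact NSP for (2).

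### B. Our Contributions

There are three main contributions.

First, we extend [1, Th. 6] to all surrogates (2). For every operator $\Phi$, the outer layer can only weaken the recovery condition. With suitable powers in the two layers, model (1) recovers all tensors of tubal rank at most $r$ whenever any method can. In contrast, [1, Th. 7] fails for every nonlinear $\psi$ when $r(n_3-1)\ge2$ and $n_1,n_2>2r$.

Second, we give one formula for the t-RIP threshold of every surrogate (2), exact up to one unit of the order. Table I shows its values at order $2r$ in the limit $r\to\infty$. Concavity in the inner layer lowers this threshold, while concavity in the outer layer raises it. For example, take $\psi=\mathrm{id}$ and $\varphi(x)=x^q$ with $q=1/(2+\ln n_3)$. Then $\delta_{2r+1}\le0.6$ suffices for every $r$ and $n_3$. The bound of [17] at this order is $O(1/n_3)$.

Third, under the same sufficient condition, we bound the Frobenius error for noisy measurements and approximately low-rank tensors.

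**TABLE I.** Limiting thresholds for $\delta_{2r}$, with $n_3\ge2$ and fixed $p,q\in(0,1]$

| Outer $\varphi$ | Inner $\psi$ | Threshold |
|---|---|---|
| $x$ | ETP, Geman, Laplace, logarithm, MCP, capped $L_1$, SCAD | $1/n_3$ |
| $x$ | $x^p$ | $\Theta(n_3^{-(1-p/2)})$ |
| $x$ | $x$ (t-TNN, the baseline) | $\Theta(n_3^{-1/2})$ |
| $x^q$ | $x$ | between $(e^2n_3)^{-q/2}$ and $\frac32n_3^{-q/2}$ |

The thresholds concern global minimization and the worst case over operators. We make no claim that an efficient algorithm finds the global minimizer.

### C. Organization

Section II fixes the notation, and Section III introduces the surrogate. Section IV states the recovery guarantees, and Section V concludes. The proofs are in the appendixes.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

Write $N=n_3$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\mathbf e_1=(1,0,\dots,0)$. The relation $\le$, the minimum $\wedge$ and the maximum $\vee$ act entrywise. We put $z_+=\max\{z,0\}$. The operator $\Phi:\mathbb R^{n_1\times n_2\times N}\to\mathbb R^M$ is linear, and $r\ge1$ is an integer.

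### B. T-SVD Algebraic Framework

Let $\bar{\mathcal X}^{(1)},\dots,\bar{\mathcal X}^{(N)}$ be the frontal slices of the discrete Fourier transform of $\mathcal X$ along the third mode. From now on, "slice" means Fourier slice. Put $1'=1$ and $j'=N+2-j$ for $j\ge2$. A tensor is real exactly when its slices $j$ and $j'$ are complex conjugates for all $j$.

Let $\sigma_{ij}(\mathcal X)$ be the $i$th largest singular value of $\bar{\mathcal X}^{(j)}$, taken to be zero for $i>\min\{n_1,n_2\}$. The vector $\boldsymbol\sigma_i=(\sigma_{i1},\dots,\sigma_{iN})$ belongs to the cone

$$\mathsf C=\{\mathbf x\in\mathbb R_+^N:\ x_j=x_{j'}\text{ for all }j\},$$

and $\|\mathcal X\|_F^2=N^{-1}\sum_i\|\boldsymbol\sigma_i\|^2$. The tubal rank is the number of nonzero $\boldsymbol\sigma_i$.

We choose conjugate SVDs in slices $j$ and $j'$, and a real SVD if $j=j'$. Replacing the $\sigma_{ij}$ by real numbers $d_{ij}=d_{ij'}$ then produces a real tensor. In particular, $\mathcal X_{[k]}$ keeps the first $k$ singular values of every slice. As in [1], we write

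$$\mathcal X_\Gamma=\mathcal X_{[r]},\qquad \mathcal X_{\Gamma^c}=\mathcal X-\mathcal X_{[r]}.$$

*Definition 1 (t-RIP [17]):* The constant $\delta_s(\Phi)$ is the smallest $\delta\ge0$ such that

$$(1-\delta)\|\mathcal X\|_F^2\le\|\Phi(\mathcal X)\|^2\le(1+\delta)\|\mathcal X\|_F^2$$

for all $\mathcal X$ of tubal rank at most $s$.

*Definition 2:* A function $\psi:\mathbb R_+\to\mathbb R_+$ is *admissible* if it is continuous, concave, nondecreasing and not identically zero, and $\psi(0)=0$.

An admissible $\psi$ is positive on $(0,\infty)$ and subadditive, and $\psi(x)/x$ is nonincreasing. If $\psi$ is nonlinear, then

$$\text{for each }a\in(0,1)\text{ there is }y>0\text{ with }\psi(ay)>a\psi(y). \tag{3}$$

Otherwise the monotone function $\psi(y)/y$ would be invariant under $y\mapsto ay$, and hence constant.

*Proposition 1 (Concave Mirsky Inequality [9, Th. 1], [10]):* For admissible $\psi$ and complex matrices $\mathbf A,\mathbf B$ of the same size,

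$$\sum_i|\psi(\sigma_i(\mathbf A))-\psi(\sigma_i(\mathbf B))|\le\sum_i\psi(\sigma_i(\mathbf A-\mathbf B)).$$

The cited statement is for square matrices. The rectangular case follows by padding with zeros.

## III. TWO-LAYER NONCONVEX TUBAL RANK MINIMIZATION

*Definition 3 (Two-Layer Surrogate):* For admissible $\varphi$ and $\psi$, let

$$g(\mathbf x)=\varphi\Big(\frac1N\sum_j\psi(x_j)\Big),\qquad \Psi(\mathcal X)=\Psi_{\varphi,\psi}(\mathcal X)=\sum_i g(\boldsymbol\sigma_i(\mathcal X)).$$

We also put $\tau_i(\mathcal X)=N^{-1}\sum_j\psi(\sigma_{ij}(\mathcal X))$ and $\omega(z)=\varphi(\psi(z)/N)$.

The function $g$ is concave and nondecreasing, $\omega$ is admissible, and $\tau_i$ is nonincreasing in $i$. If $\varphi(x)=x^q$, then $\Psi(\mathcal X)$ tends to the tubal rank of $\mathcal X$ as $q\to0$.

*Proposition 2:* The surrogate has the following properties.

1) For $\mathbf x,\mathbf b\in\mathbb R_+^N$ with $\mathbf b\ne\mathbf 0$,

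$$g(\mathbf b)\ge\omega(\|\mathbf b\|),\qquad \frac{g(\mathbf x)}{g(\mathbf b)}\le\max\Big\{N,\ \sqrt N\,\frac{\|\mathbf x\|}{\|\mathbf b\|}\Big\}. \tag{4}$$

2) For all tensors $\mathcal A,\mathcal B$,

$$\sum_i|g(\boldsymbol\sigma_i(\mathcal A))-g(\boldsymbol\sigma_i(\mathcal B))|\le\Psi(\mathcal A-\mathcal B). \tag{5}$$

3) For all tensors $\mathcal X,\mathcal H$,

$$\Psi(\mathcal X+\mathcal H)-\Psi(\mathcal X)\ge\Psi(\mathcal H_{\Gamma^c})-\Psi(\mathcal H_\Gamma)-2\Psi(\mathcal X_{\Gamma^c}). \tag{6}$$

*Remark 1:* When $\varphi$ and $\psi$ have finite derivatives, linearizing $\Psi$ in the singular values gives the weights $w_{ij}=\varphi'(\tau_i)\psi'(\sigma_{ij})$. These are nonnegative and nondecreasing in $i$. The weighted thresholding step of [1] therefore applies to (2) as well.

## IV. THEORY GUARANTEES

Throughout this section, $\varphi$ and $\psi$ are admissible.

### A. Exact Recovery

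We say that $\Phi$ satisfies $\mathrm{NSP}(\varphi,\psi)$ if

$$\Psi_{\varphi,\psi}(\mathcal H_\Gamma)<\Psi_{\varphi,\psi}(\mathcal H_{\Gamma^c})\quad\text{for all nonzero }\mathcal H\in\ker\Phi. \tag{7}$$

*Theorem 1 (Exact Recovery):* Every $\mathcal X$ of tubal rank at most $r$ is the unique solution of (1) with $\mathbf y=\Phi(\mathcal X)$ if and only if $\Phi$ satisfies $\mathrm{NSP}(\varphi,\psi)$.

The case $\varphi=\mathrm{id}$ is [1, Th. 6], except that the inequality printed there is not strict. Strictness is needed for uniqueness.

*Theorem 2 (Comparison of the Conditions):*

1) $\mathrm{NSP}(\mathrm{id},\psi)$ implies $\mathrm{NSP}(\varphi,\psi)$.

2) Suppose that $\ker\Phi$ contains no nonzero tensor of tubal rank at most $2r$, and let $p\in(0,1]$. Then $\mathrm{NSP}(x^q,x^p)$ holds for all sufficiently small $q>0$.

3) Let $\psi$ be nonlinear, $r(N-1)\ge2$ and $n_1,n_2>2r$. Then some $\Phi$ satisfies $\mathrm{NSP}(\mathrm{id},\mathrm{id})$ and has a null tensor $\mathcal H$ with $\Psi_{\mathrm{id},\psi}(\mathcal H_\Gamma)>\Psi_{\mathrm{id},\psi}(\mathcal H_{\Gamma^c})$.

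*Remark 2:* Part 3) disproves [1, Th. 7]. For a small example, take $r=1$, $\psi(x)=\sqrt x$, and the tensor with slices $\mathbf I_3$, $\mathrm{diag}(\frac13,0,0)$, $\mathrm{diag}(\frac13,0,0)$. The t-TNN inequality holds because $5/3<2$. The nonconvex one fails because $1+2/\sqrt3>2$. Part 1) with $\psi=\mathrm{id}$ shows that the intended conclusion is true when the concave function is placed in the outer layer.

*Remark 3:* The hypothesis of part 2) is necessary for uniform recovery by any method, since $\mathcal H_\Gamma$ and $-\mathcal H_{\Gamma^c}$ have the same measurements when $\mathcal H\in\ker\Phi$. One layer cannot reach this limit if $N\ge2$. Indeed, let $\ker\Phi$ be spanned by a tensor whose first slice is $\mathbf I_{2r+1}$ and whose other slices are $\mathrm{diag}(1,0,\dots,0)$. The hypothesis holds, but $\mathrm{NSP}(\mathrm{id},\psi)$ fails for every $\psi$ because $r+N-1\ge r+1$.

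### B. The t-RIP Threshold

Fix $N$, $\varphi$ and $\psi$. Let $\Delta(r,s)$ be the infimum of $\delta_s(\Phi)$ over all sizes $n_1,n_2,M$ and all $\Phi$ that violate (7). By Theorem 1, it is the largest number such that $\delta_s(\Phi)<\Delta(r,s)$ always guarantees uniform recovery. For $t\ge1$, define

$$\rho(t)=\sup_{\substack{\mathbf x,\mathbf b\in\mathsf C\\ \mathbf x\ge\mathbf b,\ \mathbf b\neq\mathbf 0}}\frac{\big(g(\mathbf x)/g(\mathbf b)-t+1\big)_+}{\|\mathbf x\|^2/\|\mathbf b\|^2+t-1},\qquad \delta^*(t)=\frac1{1+2\rho(t)}. \tag{8}$$

The following is the main result.

*Theorem 3 (Threshold):* The function $\delta^*$ is positive and continuous. For all integers $s>r\ge1$,

$$\delta^*\Big(\frac{s-1}r\Big)\le\Delta(r,s)\le\delta^*\Big(\frac{s+1}r\Big). \tag{9}$$

In particular, $\Delta(r,s)\to\delta^*(t)$ as $r\to\infty$ and $s/r\to t$.

Thus $\delta_{2r+1}<\delta^*(2)$ guarantees recovery for every $r$, and no larger constant independent of $r$ does so. We now evaluate (8).

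*Corollary 1 (Standard Penalties):* For $t\ge2$,

$$\frac1{\delta^*(t)}\le\max\Big\{\frac{2N+2-t}{t},\ \sqrt{1+\frac N{t-1}}\Big\}.$$

Equality holds if $\varphi=\mathrm{id}$, $\psi'(0+)<\infty$, and $\psi(ay)/\psi(y)\to1$ as $y\to\infty$ for every $a>0$. In that case, $\delta^*(2)=1/N$ for $N\ge2$.

Every penalty in [1, Table II] other than $L_p$ has a finite slope at zero and is bounded or logarithmic. The equality therefore covers all seven of them.

*Corollary 2 (Powers):* Let $\psi(x)=x^p$ and $\varphi(x)=x^q$ with $p,q\in(0,1]$. Then

$$\rho(t)=\sup_{u\ge1}\frac{(\Lambda(u)^q-t+1)_+}{u+t-1},\qquad
\Lambda(u)=\begin{cases}1+(N-1)^{1-p/2}(u-1)^{p/2},&u\le N,\\ N^{1-p/2}u^{p/2},&u\ge N.\end{cases}$$

For fixed $p$, $q$ and $t\ge1$, put $\kappa=pq/2$. As $N\to\infty$,

$$\delta^*(t)=(1+o(1))\,\frac{t^{1-\kappa}}{2\kappa^\kappa(1-\kappa)^{1-\kappa}}\;N^{-q(1-p/2)}.$$

*Corollary 3 (Opposite Effects of the Two Layers):*

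1) Let $\varphi=\mathrm{id}$ and $N\ge4$. Then $\delta^*(2)\le\big(1+\sqrt{(N-1)/2}\big)^{-1}$, with equality if and only if $\psi$ is linear.

2) Let $\psi=\mathrm{id}$ and $\varphi(x)=x^q$ with $q\in(0,1]$. For all $N\ge1$,

$$(e^2N)^{-q/2}\le\delta^*(2)\le\tfrac32N^{-q/2}.$$

Hence, for any $\delta\in(0,1)$, the condition $\delta_{2r+1}\le\delta$ guarantees uniform recovery when $q<2\ln(1/\delta)/(2+\ln N)$.

*Remark 4:* The upper bound in part 2) shows that $q=O(1/\ln N)$ is also necessary if this threshold is to stay away from zero. For $N=1$ and linear penalties, (8) gives the constants of [13], [14]. We claim no improvement in that case, since (9) loses one unit of order.

### C. Robust Recovery

For noisy measurements, consider

$$\min_{\mathcal X}\ \Psi(\mathcal X)\quad\text{s.t.}\quad\|\Phi(\mathcal X)-\mathbf y\|\le\varepsilon. \tag{10}$$

Put $\omega^{-1}(v)=\sup\{z\ge0:\omega(z)\le v\}$. This vanishes at $v=0$, tends to zero as $v\to0$, and may be infinite for large $v$ if $\omega$ is bounded.

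*Theorem 4 (Robust Recovery):* Let $s>r$ be integers, $t=(s-1)/r$, and $0<\delta<\delta^*(t)$. Assume $\delta_s(\Phi)\le\delta$, and set

$$\gamma=1-\frac{\delta}{\delta^*(t)},\qquad K=\frac2{1-\delta}+\sqrt{\frac2\delta}.$$

Let $\mathcal X$ and $\mathcal X^\dagger$ be feasible for (10) with $\Psi(\mathcal X^\dagger)\le\Psi(\mathcal X)$, as is the case when $\mathcal X^\dagger$ is a minimizer. Then

$$\|\mathcal X^\dagger-\mathcal X\|_F\le\frac{18K^2}{\gamma}\,\varepsilon+K\sqrt{\frac sN}\;\omega^{-1}\Big(\frac{8\Psi(\mathcal X_{\Gamma^c})}{\gamma(s-1)}\Big). \tag{11}$$

The second term vanishes if $\mathcal X$ has tubal rank at most $r$.

*Remark 5:* The robust guarantee [1, Th. 8] assumes $\Psi(\mathcal H_\Gamma)\le a\Psi(\mathcal H_{\Gamma^c})+b\|\Phi(\mathcal H)\|$ for all $\mathcal H$. No operator satisfies this for $\psi(x)=x^p$ with $p<1$, as one sees by scaling a tensor of tubal rank one toward zero. Theorem 4 covers that penalty.

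## V. CONCLUSION

We extended the exact recovery theorem of [1] to two-layer concave surrogates and found their t-RIP thresholds up to one unit of order. The position of the concave function governs the dependence on $n_3$. Applied to individual Fourier singular values, it can make the worst-case guarantee poorer than that of the t-TNN. Applied to whole tubes, it never does, and it can bring the threshold arbitrarily close to one. We have not determined the exact value of $\Delta(r,s)$ at fixed $r$, nor whether a reweighted algorithm attains these guarantees.

## APPENDIX A: PROOF OF PROPOSITION 2

1) Subadditivity gives $\sum_j\psi(b_j)\ge\psi(\sum_jb_j)\ge\psi(\|\mathbf b\|)$, which proves the first inequality. By Jensen's inequality and the monotonicity of $\psi(x)/x$,

$$\sum_j\psi(x_j)\le N\psi\Big(\frac{\|\mathbf x\|}{\sqrt N}\Big)\le\max\Big\{N,\sqrt N\frac{\|\mathbf x\|}{\|\mathbf b\|}\Big\}\psi(\|\mathbf b\|).$$

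The second inequality follows because $\varphi(\lambda z)\le\lambda\varphi(z)$ for $\lambda\ge1$.

2) Averaging Proposition 1 over the slices gives, for all $\mathcal A,\mathcal B$,

$$\sum_i|\tau_i(\mathcal A)-\tau_i(\mathcal B)|\le\sum_i\tau_i(\mathcal A-\mathcal B). \tag{12}$$

As in [9], we reduce to the functions $h_z(x)=\min\{x,z\}$ with $z>0$. Only finitely many arguments of $\varphi$ occur in (5). Interpolate $\varphi$ linearly between these points and zero, and extend it as a constant beyond the largest one. The result is a nonnegative combination of functions $h_z$. By the triangle inequality, it suffices to treat $\varphi=h_z$.

Let $\mathcal C=\mathcal A-\mathcal B$, $k=\#\{i:\tau_i(\mathcal C)>z\}$ and $\mathcal D=\mathcal A-\mathcal C_{[k]}$. Every slice of $\mathcal A-\mathcal D$ has rank at most $k$. Weyl's inequality in each slice therefore gives

$$\tau_{i+k}(\mathcal A)\le\tau_i(\mathcal D),\qquad\tau_{i+k}(\mathcal D)\le\tau_i(\mathcal A).$$

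Thus the counting functions $m_{\mathcal A}(v)=\#\{i:\tau_i(\mathcal A)>v\}$ and $m_{\mathcal D}(v)$ differ by at most $k$. Both sequences are nonincreasing, so

$$\sum_i|h_z(\tau_i(\mathcal A))-h_z(\tau_i(\mathcal D))|=\int_0^z|m_{\mathcal A}(v)-m_{\mathcal D}(v)|\,dv\le kz.$$

Next, $h_z$ is 1-Lipschitz and $\mathcal D-\mathcal B=\mathcal C-\mathcal C_{[k]}$. By (12),

$$\sum_i|h_z(\tau_i(\mathcal D))-h_z(\tau_i(\mathcal B))|\le\sum_{i>k}\tau_i(\mathcal C).$$

The two right-hand sides add up to $\sum_ih_z(\tau_i(\mathcal C))$, which proves (5).

3) Apply (5) with $\mathcal A=\mathcal X$ and $\mathcal B=-\mathcal H$, and split the sum at $i=r$. This gives

$$\Psi(\mathcal X+\mathcal H)\ge\Psi(\mathcal X_\Gamma)-\Psi(\mathcal H_\Gamma)+\Psi(\mathcal H_{\Gamma^c})-\Psi(\mathcal X_{\Gamma^c}).$$

Now subtract $\Psi(\mathcal X)=\Psi(\mathcal X_\Gamma)+\Psi(\mathcal X_{\Gamma^c})$. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

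*Proof of Theorem 1:* Sufficiency follows from (6), because $\mathcal X_{\Gamma^c}=0$. Conversely, let $\mathcal H\in\ker\Phi$ be nonzero. The tensors $\mathcal H_\Gamma$ and $-\mathcal H_{\Gamma^c}$ are distinct and have the same measurements. Unique recovery of $\mathcal H_\Gamma$ gives (7). ∎

*Proof of Theorem 2:* 1) We apply the argument of [11] to $\tau_i=\tau_i(\mathcal H)$, where $\mathcal H\in\ker\Phi$ is nonzero. By assumption, $\sum_{i\le r}\tau_i<\sum_{i>r}\tau_i$, so $\tau_r>0$. Put $c=\varphi(\tau_r)/\tau_r>0$. Since $\varphi(x)/x$ is nonincreasing,

$$\sum_{i\le r}\varphi(\tau_i)\le c\sum_{i\le r}\tau_i<c\sum_{i>r}\tau_i\le\sum_{i>r}\varphi(\tau_i).$$

2) We may assume $\ker\Phi\ne\{0\}$. For $\psi(x)=x^p$, the ratio $\tau_{2r+1}/\tau_1$ is continuous, positive and scale invariant on $\ker\Phi\setminus\{0\}$. By compactness of the unit sphere, it is at least some $c>0$. When $c^q>r/(r+1)$,

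$$\sum_{i>r}\tau_i^q\ge(r+1)c^q\tau_1^q>r\tau_1^q\ge\sum_{i\le r}\tau_i^q.$$

3) By (3) and continuity, there are $y>0$ and $0<a<y/2$ with $2\psi(a)>\psi(y)$. Let $\mathcal H$ have real diagonal slices, the first of which has $2r+1$ entries equal to $y$. If $N\ge3$, put one entry $a$ in the first position of slices $2$ and $N$. If $N=2$, then $r\ge2$, and we put two entries $a$ in slice $2$. All other entries are zero. The tensor $\mathcal H$ is real, and

$$ry+2a<(r+1)y,\qquad r\psi(y)+2\psi(a)>(r+1)\psi(y).$$

Any $\Phi$ whose kernel is spanned by $\mathcal H$ has the stated properties. ∎

## APPENDIX C: PROOFS OF THEOREMS 3 AND 4

For $0<\delta<1$ and $h,b\ge0$, define

$$f(h,b)=\begin{cases}(1-\delta)h^2-(1+\delta)b^2,&h\ge b,\\ -2\delta bh,&h\le b.\end{cases}$$

The two expressions agree at $h=b$, and $f(0,b)=0$. For $\mathbf b\in\mathsf C$, put

$$F(\mathcal H,\mathbf b)=\sum_{i,j}f(\sigma_{ij}(\mathcal H),b_j)+(1+\delta)(s-1)\|\mathbf b\|^2.$$

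Lemma 1 bounds $F$ from above using only the t-RIP. Lemma 2 bounds it from below using only the penalty.

The averaging in Lemma 1 is a form of the sparse representation technique of Cai and Zhang [13]. Here each slice is split at its own level $b_j$, and the vector of these levels is kept for use in Lemma 2.

*Lemma 1:* Let $\delta_s(\Phi)\le\delta$ with $0<\delta<1$, and let $K$ be as in Theorem 4. For every $\mathcal H$, with $\xi=\|\Phi(\mathcal H)\|$, there is $\mathbf b\in\mathsf C$ such that

$$F(\mathcal H,\mathbf b)\le2N\|\mathcal H\|_F\,\xi, \tag{13}$$

$$\|\mathcal H\|_F\le K\big(\sqrt{s/N}\,\|\mathbf b\|+\xi\big). \tag{14}$$

*Proof:* Put $\theta=\delta/(1+\delta)$ and $T_j(k)=\sum_{i>k}\sigma_{ij}$, where $\sigma_{ij}=\sigma_{ij}(\mathcal H)$ and $\sigma_{0j}=\infty$.

*Step 1 (Choice of levels).* If slice $j$ has rank at most $s$, set $k_j=s$ and $b_j=0$.

Otherwise, let $k=k_j$ be the largest integer in $\{0,\dots,s\}$ with $k+\theta T_j(k)/\sigma_{kj}\le s$. The value $0$ qualifies, and the value $s$ does not. Set

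$$b_j=\max\Big\{\sigma_{k+1,j},\ \frac{\theta T_j(k)}{s-k}\Big\}.$$

Then $\sigma_{k+1,j}\le b_j\le\sigma_{kj}$. By the maximality of $k$,

$$k+\frac{\theta T_j(k)}{\sigma_{k+1,j}}=k+\theta+\frac{\theta T_j(k+1)}{\sigma_{k+1,j}}>s-1.$$

The number $k+\theta T_j(k)/b_j$ is the minimum of this quantity and $s$, so it lies in $(s-1,s]$.

Write $T_j=T_j(k_j)$. For both kinds of slices,

$$(s-1-k_j)b_j^2\le\theta b_jT_j\le(s-k_j)b_j^2. \tag{15}$$

The choices depend only on singular values, so $k_j=k_{j'}$ and $\mathbf b\in\mathsf C$.

*Step 2 (Averaging).* Let $\mathcal U$ keep the first $k_j$ singular values of slice $j$ of $\mathcal H$.

If $b_j>0$, the numbers $\pi_i=\theta\sigma_{ij}/b_j$ with $k_j<i\le\min\{n_1,n_2\}$ lie in $[0,1]$. By (15), their sum is at most the integer $s-k_j$. The polytope defined by these constraints has only $0/1$ vertices. Hence there is a random set $S_j$ of at most $s-k_j$ such indices with $\Pr(i\in S_j)=\pi_i$. We take $S_{j'}=S_j$, and $S_j=\emptyset$ if $b_j=0$.

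Form $\mathcal V$ from $\mathcal H$ by replacing $\sigma_{ij}$ with $b_j$ for $i\in S_j$, and with zero otherwise. Then $\mathcal V$ is real and orthogonal to $\mathcal U$. Every linear combination of $\mathcal U$ and $\mathcal V$ has tubal rank at most $s$, and $\mathbb E\,\mathcal V=\theta(\mathcal H-\mathcal U)$. Put

$$\alpha=N\|\mathcal U\|_F^2,\qquad\beta=N\,\mathbb E\|\mathcal V\|_F^2=\theta\sum_jb_jT_j\le s\|\mathbf b\|^2.$$

Let $c=1-2\theta=(1-\delta)/(1+\delta)$. Expanding the squares gives

$$\mathbb E\|\Phi(\mathcal U+\mathcal V)\|^2-\mathbb E\|\Phi(\mathcal V-c\,\mathcal U)\|^2=2\theta(1+c)\langle\Phi(\mathcal U),\Phi(\mathcal H)\rangle.$$

By the t-RIP, the left side is at least

$$\frac{(1-\delta)(\alpha+\beta)-(1+\delta)(c^2\alpha+\beta)}N=\frac{2\theta}N\big[(1-\delta)\alpha-(1+\delta)\beta\big].$$

The t-RIP also gives $(1+c)\|\Phi(\mathcal U)\|\le2\sqrt{\alpha/N}$. Therefore

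$$(1-\delta)\alpha-(1+\delta)\beta\le2\sqrt{N\alpha}\,\xi. \tag{16}$$

*Step 3 (Conclusion).* By the definition of $f$ and the left inequality in (15),

$$\begin{aligned}F(\mathcal H,\mathbf b)&=(1-\delta)\alpha+(1+\delta)\sum_j(s-1-k_j)b_j^2-2(1+\delta)\beta\\&\le(1-\delta)\alpha-(1+\delta)\beta.\end{aligned}$$

Since $\alpha\le N\|\mathcal H\|_F^2$, (16) gives (13).

Solving the quadratic inequality (16), with $\beta\le s\|\mathbf b\|^2$, gives

$$\sqrt\alpha\le\frac2{1-\delta}\big(\sqrt N\xi+\sqrt s\|\mathbf b\|\big).$$

Finally,

$$N\|\mathcal H\|_F^2\le\alpha+\sum_jb_jT_j=\alpha+\frac\beta\theta\le\alpha+\frac{2s}\delta\|\mathbf b\|^2.$$

These two bounds prove (14). ∎

*Lemma 2:* Let $s>r$, $t=(s-1)/r$, $0<\delta<\delta^*(t)$ and $\gamma=1-\delta/\delta^*(t)$. For each nonzero $\mathbf b\in\mathsf C$, there is $\mu$ with $0<\mu\le\|\mathbf b\|^2/\omega(\|\mathbf b\|)$ such that, for all $\mathcal H$,

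$$F(\mathcal H,\mathbf b)\ge\gamma(s-1)\|\mathbf b\|^2+2\delta\mu\big[\Psi(\mathcal H_\Gamma)-\Psi(\mathcal H_{\Gamma^c})\big]. \tag{17}$$

*Proof:* Consider the box $Q=\{\mathbf z\in\mathsf C:\mathbf z\le\mathbf b\}$. Each vertex $\mathbf z$ has $z_j\in\{0,b_j\}$ for all $j$, so $\langle\mathbf b,\mathbf z\rangle=\|\mathbf z\|^2$. Let $\mathbf d$ maximize $\|\mathbf z\|^2/g(\mathbf z)$ over the nonzero vertices, and let $\mu$ be the maximum. By (4) and the monotonicity of $z^2/\omega(z)$,

$$\mu\le\frac{\|\mathbf d\|^2}{\omega(\|\mathbf d\|)}\le\frac{\|\mathbf b\|^2}{\omega(\|\mathbf b\|)}.$$

The concave function $\mu g(\mathbf z)-\langle\mathbf b,\mathbf z\rangle$ is nonnegative at all vertices, and hence on $Q$.

*Indices $i>r$.* We have $f(h,b)\ge-2\delta b\min\{h,b\}$ and $\boldsymbol\sigma_i\wedge\mathbf b\in Q$. As $g$ is nondecreasing,

$$\sum_jf(\sigma_{ij},b_j)\ge-2\delta\langle\mathbf b,\boldsymbol\sigma_i\wedge\mathbf b\rangle\ge-2\delta\mu\,g(\boldsymbol\sigma_i). \tag{18}$$

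*Indices $i\le r$.* Put $\mathbf x=\boldsymbol\sigma_i\vee\mathbf b$ and $W=\|\mathbf x\|^2+(t-1)\|\mathbf b\|^2\ge t\|\mathbf b\|^2$. Since $f(\sigma_{ij},b_j)\ge f(x_j,b_j)$,

$$\sum_jf(\sigma_{ij},b_j)+(1+\delta)t\|\mathbf b\|^2\ge(1-\delta)W+2\delta(t-1)\|\mathbf b\|^2.$$

The pair $(\mathbf x,\mathbf d)$ is allowed in (8), and $\|\mathbf d\|\le\|\mathbf b\|$. Hence

$$\mu g(\boldsymbol\sigma_i)\le\|\mathbf d\|^2\frac{g(\mathbf x)}{g(\mathbf d)}\le(t-1)\|\mathbf b\|^2+\rho(t)W.$$

Because $1-\delta-2\delta\rho(t)=\gamma>0$, the last two displays give

$$\sum_jf(\sigma_{ij},b_j)+(1+\delta)t\|\mathbf b\|^2\ge2\delta\mu\,g(\boldsymbol\sigma_i)+\gamma t\|\mathbf b\|^2. \tag{19}$$

Sum (18) over $i>r$ and (19) over $i\le r$. Since $rt=s-1$, the result is (17). ∎

*Proof of Theorem 3:* For a pair in (8), write

$$\lambda=g(\mathbf x)/g(\mathbf b),\qquad u=\|\mathbf x\|^2/\|\mathbf b\|^2\ge1. \tag{20}$$

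By (4), $\lambda\le Nu$. On $t\ge1$, the function $t\mapsto(\lambda-t+1)_+/(u+t-1)$ is therefore bounded by $N$ and is $(N+1)$-Lipschitz. The same holds for the supremum $\rho$, so $\delta^*$ is positive and continuous.

*Lower bound.* Suppose $\delta_s(\Phi)<\delta^*((s-1)/r)$, and choose $\delta$ strictly between these numbers. Let $\mathcal H\in\ker\Phi$ be nonzero, and take $\mathbf b$ from Lemma 1. Then $F(\mathcal H,\mathbf b)\le0$ by (13), and $\mathbf b\ne\mathbf 0$ by (14). Now (17) forces $\Psi(\mathcal H_\Gamma)<\Psi(\mathcal H_{\Gamma^c})$. Thus $\Phi$ satisfies (7).

*Upper bound.* We use a scaled projection with a one-dimensional kernel, following [15]; see also [20]. Put $t=(s+1)/r$. The zero operator shows that $\Delta(r,s)\le1$, so we may assume $\rho(t)>0$.

Take any pair in (8) with $\lambda>t-1$, and let $L=\lfloor r\lambda\rfloor$. Then $L>s-r$. With $n_1=n_2=r+L$, let $\mathcal H$ have diagonal slices such that $\boldsymbol\sigma_i=\mathbf x$ for $i\le r$ and $\boldsymbol\sigma_i=\mathbf b$ for $r<i\le r+L$. Such a real tensor exists because $\mathbf x,\mathbf b\in\mathsf C$ and $\mathbf x\ge\mathbf b$. It satisfies

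$$\Psi(\mathcal H_\Gamma)=rg(\mathbf x)\ge Lg(\mathbf b)=\Psi(\mathcal H_{\Gamma^c})$$

and

$$\rho_{\mathcal H}:=\frac{\|\mathcal H-\mathcal H_{[s]}\|_F^2}{\|\mathcal H_{[s]}\|_F^2}=\frac{L-s+r}{ru+s-r}\ge\frac{\lambda-t+1}{u+t-1}.$$

Let $\delta=1/(1+2\rho_{\mathcal H})$ and

$$\Phi(\mathcal X)=\sqrt{1+\delta}\ \operatorname{vec}\Big(\mathcal X-\frac{\langle\mathcal X,\mathcal H\rangle}{\|\mathcal H\|_F^2}\mathcal H\Big).$$

This operator annihilates $\mathcal H$, so it violates (7).

If $\mathcal X$ has tubal rank at most $s$, von Neumann's trace inequality in each slice and the Cauchy–Schwarz inequality give $|\langle\mathcal X,\mathcal H\rangle|\le\|\mathcal X\|_F\|\mathcal H_{[s]}\|_F$. Hence

$$(1+\delta)\|\mathcal X\|_F^2\ge\|\Phi(\mathcal X)\|^2\ge(1+\delta)\frac{\rho_{\mathcal H}}{1+\rho_{\mathcal H}}\|\mathcal X\|_F^2=(1-\delta)\|\mathcal X\|_F^2.$$

Thus $\Delta(r,s)\le1/(1+2\rho_{\mathcal H})$. Optimizing over the pair proves the upper bound. The limit follows from (9) and continuity. ∎

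*Proof of Theorem 4:* Put $\mathcal H=\mathcal X^\dagger-\mathcal X$, $\eta=\Psi(\mathcal X_{\Gamma^c})$ and $\xi=\|\Phi(\mathcal H)\|\le2\varepsilon$. By (6), $\Psi(\mathcal H_{\Gamma^c})-\Psi(\mathcal H_\Gamma)\le2\eta$. Take $\mathbf b$ from Lemma 1.

If $\omega(\|\mathbf b\|)\le8\eta/(\gamma(s-1))$, then (11) follows directly from (14).

Otherwise $\mathbf b\ne\mathbf 0$, and (13) and (17) give

$$\gamma(s-1)\|\mathbf b\|^2\le\frac{4\eta\|\mathbf b\|^2}{\omega(\|\mathbf b\|)}+2N\|\mathcal H\|_F\xi\le\frac{\gamma(s-1)}2\|\mathbf b\|^2+2N\|\mathcal H\|_F\xi.$$

As $s\le2(s-1)$, we obtain $(s/N)\|\mathbf b\|^2\le8\|\mathcal H\|_F\xi/\gamma$. By (14) and the arithmetic–geometric mean inequality,

$$\|\mathcal H\|_F\le\tfrac12\|\mathcal H\|_F+\frac{4K^2\xi}\gamma+K\xi.$$

Since $K\ge2$ and $\gamma\le1$, it follows that $\|\mathcal H\|_F\le9K^2\xi/\gamma\le18K^2\varepsilon/\gamma$. ∎

## APPENDIX D: PROOFS OF THE COROLLARIES

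We keep the notation (20). The "quotient" is the expression under the supremum in (8).

*Proof of Corollary 1:* Put $w=(t-1)/N$. On $a>0$, the function $(a-w)/(a^2+w)$ increases up to $a_0=w+\sqrt{w^2+w}$ and decreases afterward. Its maximum $\rho_0=1/(2a_0)$ satisfies $1+2\rho_0=\sqrt{1+1/w}$.

By (4), the quotient is at most $(N+1-t)_+/t$ when $u\le N$. When $u=Na^2\ge N$, it is at most $(a-w)_+/(a^2+w)\le\rho_0$. Thus

$$\rho(t)\le\max\{(N+1-t)/t,\ \rho_0\},$$

which is the stated inequality.

Now make the additional assumptions. Take $\mathbf b=y\mathbf e_1$ and $\mathbf x=y(1,a,\dots,a)$. Letting $y\to\infty$ and then $a\to0$ gives $\rho(t)\ge(N+1-t)/t$.

If $w\ge1/3$, then $a_0\ge1$. Taking $\mathbf b=y\mathbf e_1$ and $\mathbf x=y(a_0,\dots,a_0)$ with $y\to0$ gives $\rho(t)\ge\rho_0$. If $w<1/3$, then $t\ge2$ and $t-1<N/3$ give

$$\rho_0\le\frac1{4w}\le\frac N{2t}\le\frac{N+1-t}t.$$

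Equality follows in both cases. For $t=2$ and $N\ge2$, we have $\max\{N,\sqrt{N+1}\}=N$. ∎

*Proof of Corollary 2:* By homogeneity, assume $\|\mathbf b\|=1$. Put $\nu=p/2$, $X_j=x_j^2$, $B_j=b_j^2$ and $R=\sum_jX_j^\nu/\sum_jB_j^\nu$, so that $\lambda=R^q$. We show that the maximum of $R$ for a given $u$ is $\Lambda(u)$. This value is attained at $\mathbf b=\mathbf e_1$ and $\mathbf x=(\max\{1,a\},a,\dots,a)$, with $a\ge0$ chosen so that $\|\mathbf x\|^2=u$.

For the upper bound, note that $\sum_jB_j^\nu\ge1$. Jensen's inequality gives $R\le N^{1-\nu}u^\nu$, which settles $u\ge N$. The case $u=1$ is trivial.

Let $1<u<N$ and fix $B$. The concave sum $\sum_jX_j^\nu$, subject to $X_j\ge B_j$ and $\sum_jX_j=u$, is maximized by $X_j=\max\{B_j,z\}$ for some $z>0$. Since $B_j^\nu\ge z^{\nu-1}B_j$ whenever $B_j\le z$,

$$\sum_jX_j^\nu-\sum_jB_j^\nu\le z^{\nu-1}\sum_j(z-B_j)_+=z^{\nu-1}(u-1).$$

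If some $B_j\ge z$, then $u-1\le(N-1)z$, and so $R\le1+z^{\nu-1}(u-1)\le\Lambda(u)$. Otherwise $z=u/N$ and $\sum_jB_j^\nu\ge z^{\nu-1}$. Then $R\le Nz=u\le\Lambda(u)$, where the last step uses $u-1\le N-1$. This proves the formula for $\rho(t)$.

For the asymptotics, put $v=u-1$. The formula for $\Lambda$ gives $\Lambda(u)\ge(N-1)^{1-\nu}v^\nu$. Subadditivity and Jensen's inequality give $R\le1+\sum_j(X_j-B_j)^\nu\le1+N^{1-\nu}v^\nu$, so the same bound holds for $\Lambda(u)$. Hence

$$(N-1)^{q(1-\nu)}v^\kappa-(t-1)\le(\Lambda(u)^q-t+1)_+\le1+N^{q(1-\nu)}v^\kappa.$$

Divide by $v+t$ and use

$$\max_{v\ge0}\frac{v^\kappa}{v+t}=\kappa^\kappa(1-\kappa)^{1-\kappa}t^{\kappa-1}.$$

This gives $\rho(t)=(1+o(1))\kappa^\kappa(1-\kappa)^{1-\kappa}t^{\kappa-1}N^{q(1-\nu)}$, as required. ∎

*Proof of Corollary 3:* 1) First let $\psi$ be linear, and use Corollary 2 with $p=q=1$ and $t=2$. For $v=u-1\le N-1$, the quotient is $\sqrt{(N-1)v}/(v+2)$, which is largest at $v=2$. For $u=Na^2\ge N$, it is $(a-w)/(a^2+w)$ with $w=1/N<1/3$, which decreases on $a\ge1$. Hence $\rho(2)=\sqrt{2(N-1)}/4$, which gives the stated value of $\delta^*(2)$.

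This supremum is attained at $\mathbf b=\mathbf e_1$ and $\mathbf x=(1,a,\dots,a)$ with $a=\sqrt{2/(N-1)}<1$. If $\psi$ is nonlinear, choose $y$ by (3). The pair $(y\mathbf x,y\mathbf b)$ has the same $u$, and

$$\lambda=1+(N-1)\frac{\psi(ay)}{\psi(y)}>1+(N-1)a.$$

Thus $\rho(2)$ is strictly larger than in the linear case.

2) Here $\lambda=(\sum_jx_j/\sum_jb_j)^q\le(Nu)^{q/2}\le N^{q/2}(1+q(u-1)/2)$. Therefore

$$\rho(2)\le\sup_{v\ge0}\frac{N^{q/2}-1+qN^{q/2}v/2}{2+v}\le\frac12\max\{N^{q/2}-1,\ qN^{q/2}\}.$$

It follows that $1+2\rho(2)\le(1+q)N^{q/2}\le(e^2N)^{q/2}$, which is the lower bound.

The upper bound is trivial for $N=1$. For $N\ge2$, take $u=2$ in Corollary 2. Then

$$\rho(2)\ge\frac{(1+\sqrt{N-1})^q-1}3\ge\frac{N^{q/2}-1}3,$$

so $1+2\rho(2)\ge\frac23N^{q/2}$. The last assertion follows from Theorems 1 and 3 with $s=2r+1$. ∎
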